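# Optimal kernels for multivariate distribution function estimation with unconstrained bandwidth matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The uniform kernel is asymptotically optimal for estimating a univariate distribution function. We ask what replaces it in $d$ dimensions when the bandwidth matrix is unconstrained. For symmetric non-negative kernels and twice differentiable distribution functions, we derive an efficiency bound for the $n^{-4/3}$ term of the weighted mean integrated squared error. A single kernel, scaled by the symmetric root of the bandwidth matrix, attains this bound for all distributions and weights if and only if $d\le3$. The uniform distribution on a sphere (projected onto a disc when $d=2$) is the unique minimax kernel in each dimension. If the kernel may depend on the distribution, the bound is always attainable if and only if $d\le9$, and a data-based estimator then attains it. Both thresholds already occur for normal populations. As $d\to\infty$, the worst-case efficiency of the best such kernel tends to $(3/\pi)^{2/3}$, which is the efficiency of the normal kernel.

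*AMS subject classifications:* primary 62G05; secondary 62H05.

*Keywords:* Copula; Gini mean difference; Kernel efficiency; Minimax kernel; Spearman correlation matrix.

## 1. Introduction

Let $X_1,\dots,X_n$ be a random sample from a $d$-variate distribution function $F$. Kernel smoothing of the empirical distribution function leaves the leading $n^{-1}$ term of its mean integrated squared error (MISE) unchanged, and subtracts a term of order $n^{-4/3}$, see Azzalini (1981). For $d=1$, the non-negative kernel which subtracts the most is the uniform kernel, whatever the smooth target $F$ may be (Swanepoel, 1988; Jones, 1990).

Multivariate estimators were studied by Jin and Shao (1999) with scalar bandwidths, and by Liu and Yang (2008) with diagonal bandwidth matrices. Duong (2016) admitted all positive definite matrices, as a step towards multivariate receiver operating characteristic (ROC) curves, and Coblenz et al. (2022) selected such matrices by cross validation. To our knowledge, the optimal kernel for these unconstrained estimators has not been determined.

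For diagonal matrices the question has a simple answer, namely the product of uniform kernels. An unconstrained matrix, however, mixes the coordinates of the kernel. We show that the variance reduction depends only on the margins of the scaled kernel, and the bias only on its covariance matrix. The ideal scaled kernel is therefore a rescaled copula with a prescribed correlation matrix. This leads to three main results.

- One kernel is ideal for all problems exactly when $d\le3$. In higher dimensions we find the unique minimax kernel and its efficiency.
- A kernel adapted to $F$ can always be ideal exactly when $d\le9$, and it can then be chosen from the data.
- As $d\to\infty$, knowledge of $F$ gives no worst-case advantage over the normal kernel.

The geometry behind the two thresholds is due to others. Spherically symmetric copulas exist only for $d\le3$, where they come from Archimedes' theorem on the sphere, see Perlman and Wellner (2011). Every correlation matrix belongs to a copula when $d\le9$ (Devroye and Letac, 2015). This fails for $d\ge12$ (Wang, Wang and Wang, 2019), and in fact for $d\ge10$ (Wang and Zhang, 2026). Our contribution is to show that these obstructions govern a smoothing problem, even for normal data, and to determine their minimax cost.

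Section 2 derives the efficiency bound and the optimal bandwidth matrix. Section 3 contains the results on kernels, and Section 4 evaluates the constants. A discussion follows, and the proofs are collected in the Appendix.

## 2. Cumulative distribution and survival functions

Throughout, $d\ge2$, and a prime on a random variable denotes an independent copy. A *smoothing vector* is a random vector $Z$ with finite variance which has the same distribution as $-Z$. It defines the estimator

$$\hat F(x;Z)=n^{-1}\sum_{i=1}^n\mathcal K_Z(x-X_i),\qquad \mathcal K_Z(x)=\mathbb P(Z\le x).\tag{1}$$

A *kernel* $K$ is the distribution of a smoothing vector $\xi$ with $\operatorname{Var}\xi=I_d$. The usual estimator has $Z=H^{1/2}\xi$. Here $H$ belongs to the cone $\mathcal F$ of non-negative definite matrices, and $H^{1/2}$ is its symmetric root.

We do not require $K$ to have a density. Convolution with a narrow normal density approximates each of the criteria below arbitrarily well. Survival functions are covered by applying our results to $-X_1,\dots,-X_n$.

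Our criterion is $\operatorname{MISE}(Z)=\int\mathbb E\{\hat F(x;Z)-F(x)\}^2w(x)\,dx$ for a weight function $w$. It differs in two respects from the analysis in Duong (2016), whose asymptotic formula we do not use.

First, a weight is necessary. As $x_2,\dots,x_d\to\infty$, the mean squared error tends to that of the first margin, so the unweighted MISE is infinite. Second, the scaled integrated kernel is written there both as $\mathbb P(H^{1/2}\xi\le x)$ and as $\mathbb P(\xi\le H^{-1/2}x)$. These agree for diagonal $H$ but not in general. We use the former, which is always a distribution function.

We work under the following conditions.

**(A1)** $F$ has bounded, continuous partial derivatives of orders 1 and 2.

**(A2)** The weight $w\ge0$ is integrable, $b_j=\int\partial_jF\,w>0$ for each $j$, and $Q(H)=\int\operatorname{tr}^2(H\,\mathsf D^2F)\,w>0$ for each symmetric $H\ne0$.

**(A3)** The smoothing vectors $Z_n$ have non-random distributions, $\tau_n^2=\mathbb E\|Z_n\|^2\to0$, and $\mathbb E[\|Z_n\|^2;\|Z_n\|>\epsilon]=o(\tau_n^2)$ for each $\epsilon>0$.

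A pair $(F,w)$ satisfying (A1)–(A2) is called a *problem*. Given (A1), condition (A2) holds for every positive integrable weight. Indeed, if $\operatorname{tr}(H\,\mathsf D^2F)\equiv0$, then the characteristic function $\varphi$ of $F$ satisfies $(t^THt)\varphi(t)\equiv0$, so $H=0$. If $F$ is also real analytic, any non-zero integrable weight suffices. Condition (A3) holds for $H_n^{1/2}\xi$ whenever $H_n\to0$, and it also allows the kernel to change with $n$.

For a real random variable $U$ with standard deviation $\sigma>0$, let

$$\gamma(U)=\frac{\sqrt3\,\mathbb E|U-U'|}{2\sigma}$$

be its standardised Gini mean difference. Classically $\gamma(U)\le1$, with equality exactly for uniform $U$. For normal $U$ it equals $(3/\pi)^{1/2}$. We set $\gamma=0$ for constants. For $H=\operatorname{Var}Z$, define the *gain*

$$G(Z)=3^{-1/2}\sum_{j=1}^d b_j\,\gamma(Z_j)H_{jj}^{1/2}-\tfrac14Q(H).\tag{2}$$

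**Theorem 1.** *Suppose that (A1)–(A3) hold, and let $V=\int F(1-F)w$. Then*

$$\operatorname{MISE}(Z_n)=n^{-1}V-n^{-4/3}G(n^{1/3}Z_n)+o(n^{-1}\tau_n+\tau_n^4).$$

*Let $\mathcal C$ be a class of smoothing vectors which is closed under multiplication by positive scalars. The supremum of $\limsup_n n^{4/3}\{n^{-1}V-\operatorname{MISE}(Z_n)\}$, over sequences in $\mathcal C$ satisfying (A3), is $\sup_{Z\in\mathcal C}G(Z)$.*

Since $n^{-1}V$ is the MISE of the empirical distribution function, the gain measures the benefit of smoothing. Replacing each $\gamma(Z_j)$ by 1 in Eq. (2) gives the upper bound

$$G_0(H)=A(H)-\tfrac14Q(H),\qquad A(H)=3^{-1/2}\sum_jb_jH_{jj}^{1/2}.$$

Let $G^*=\sup_{\mathcal F}G_0$. The *efficiency* of a class is $\operatorname{eff}(\mathcal C)=\sup_{\mathcal C}G/G^*\le1$. We write $\operatorname{eff}(K)$ for the class $\{H^{1/2}\xi:H\in\mathcal F\}$, and $\mathcal A$ for the class of all smoothing vectors.

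Let $\mathcal S_d$ be the set of correlation matrices of $d$-vectors with uniform margins, that is, of Spearman matrices. It is closed, by weak compactness of the set of copulas.

**Theorem 2.** *Suppose that (A1)–(A2) hold.*

*(i) $G_0$ has a unique maximiser $H^*$ in $\mathcal F$, and the diagonal of $H^*$ is positive.*

*(ii) $\operatorname{eff}(\mathcal A)=1$ if and only if the correlation matrix of $H^*$ belongs to $\mathcal S_d$. The vectors with $G(Z)=G^*$ are exactly those with uniform margins and variance $H^*$.*

*(iii) A spherically symmetric kernel has efficiency $\gamma(\xi_1)^{4/3}$, and its asymptotically optimal bandwidth matrix is $\{\gamma(\xi_1)/n\}^{2/3}H^*$.*

Thus the normal kernel has efficiency $(3/\pi)^{2/3}$ in every problem. The force of part (ii) depends on which matrices $H^*$ can occur. The next theorem shows that the unweighted error on large cubes produces, in the limit, every positive definite matrix.

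**Theorem 3.** *Let $F$ be the $N(0,\Sigma)$ distribution function with $\Sigma$ positive definite, and let $w$ be the indicator of $[-L,L]^d$. Then $H^*\to(16\pi/3)^{1/3}\Sigma$ as $L\to\infty$.*

For the normal kernel, this gives the normal scale rule $(4/n)^{2/3}\Sigma$ in every dimension. We close this section by checking that the off-diagonal elements matter. Their effect on the total MISE is of second order, but their effect on the gain is unbounded.

**Theorem 4.** *Let $F$ be bivariate normal with zero means, unit variances and correlation $\rho\in(-1,1)$, and let $w$ be its density. Then $H^*$ is proportional to the variance of $F$. For any spherically symmetric kernel, the best gain over $\mathcal F$ divided by the best gain over diagonal matrices is at least*

$$\Big\{1+\frac{3\sqrt3\,\rho^2}{2\pi(1-\rho^2)}\Big\}^{1/3}.$$

## 3. Optimal kernels

For $d\ge3$, let $K_d^\circ$ be the uniform distribution on the sphere of radius $d^{1/2}$ in $\mathbb R^d$. Let $K_2^\circ$ be a bivariate margin of $K_3^\circ$, with density $(2\pi\sqrt3)^{-1}(3-\|x\|^2)^{-1/2}$ on a disc. Write $\gamma_d$ for the value of $\gamma$ at a univariate margin of $K_d^\circ$. Then $\gamma_2=1$, and

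$$\gamma_d=\frac{2^{d-2}(3d)^{1/2}\,\Gamma(d/2)^3}{\pi\,\Gamma\{(d+1)/2\}\,\Gamma(d-1/2)},\qquad d\ge3.\tag{3}$$

For $d\ge3$, the marginal density is proportional to $(1-t^2/d)^{(d-3)/2}$. Hence $\gamma_3=1$, and $\gamma_d<1$ for $d\ge4$.

**Theorem 5.** *Let $K$ be a kernel on $\mathbb R^d$, and let $\xi\sim K$.*

*(i) The worst-case efficiency over all problems satisfies*

$$\inf_{(F,w)}\operatorname{eff}(K)=\min_{\|u\|=1}\gamma(u^T\xi)^{4/3}\le\gamma_d^{4/3},$$

*with equality on the right if and only if $K=K_d^\circ$.*

*(ii) We have $\operatorname{eff}(K)=1$ in every problem if and only if $d\le3$ and $K=K_d^\circ$. This remains true if only the normal problems of Theorem 3 are considered.*

The bivariate counterpart of the uniform kernel is therefore uniform on neither a square nor a disc. Its density is smallest at the centre and unbounded at the rim.

Beyond three dimensions, we can improve on $K_d^\circ$ by letting the kernel depend on $F$. We use the mixture construction of Devroye and Letac (2015). Let $k=k(d)$ be the largest integer with $k(k+1)/2\le\max(d,6)$, so that $k=3$ exactly when $d\le9$.

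An extreme point of the set of $d\times d$ correlation matrices has rank $r$ with $r(r+1)/2\le d$ (Ycart, 1985; Grone, Pierce and Watkins, 1990). By Carathéodory's theorem, the correlation matrix of any $H\in\mathcal F$ with positive diagonal is a convex combination $\sum_lp_lU_lU_l^T$ of at most $d(d-1)/2+1$ terms. Each $U_l$ is a $d\times k$ matrix with unit rows.

Draw an index $I$ with probabilities $p_l$, and independently draw $\eta\sim K_k^\circ$. Set

$$Z_H=\operatorname{diag}(H_{11},\dots,H_{dd})^{1/2}\,U_I\,\eta.\tag{4}$$

This vector has variance $H$, and all of its margins have $\gamma=\gamma_k$.

**Theorem 6.** *Let $e_d=\inf_{(F,w)}\operatorname{eff}(\mathcal A)$, where the infimum is over all $d$-variate problems.*

*(i) We have $e_d\ge\gamma_{k(d)}^{4/3}$. For $d\le9$, the bound $G^*$ is attained in every problem, by $Z_{H^*}$.*

*(ii) For each $d\ge10$, there is a normal problem of the form in Theorem 3 with $\operatorname{eff}(\mathcal A)<1$.*

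*(iii) As $d\to\infty$, $e_d\to(3/\pi)^{2/3}$.*

The class $\mathcal A$ contains every kernel under every linear parametrisation. So part (ii) cannot be avoided by changing the square root of $H$. By part (iii), no choice of kernel, even one made with knowledge of $F$, guarantees a higher limiting efficiency than the normal kernel.

The guarantee in part (i) can be met without knowing $F$. For a given weight $w$, the estimator $\hat F_{\rm PI}$ is computed as follows.

1. From the first $m=\lceil n^{1/2}\rceil$ observations, compute the normal kernel estimator $\tilde F$ with bandwidth matrix $m^{-1/4}I_d$.
2. Replace $F$ by $\tilde F$ in $b_j$ and $Q$, and let $\hat H$ maximise the resulting concave function $G_0$. If $\operatorname{tr}\hat H>\log n$, reset $\hat H=I_d$.
3. Apply Eq. (1) to the other $n-m$ observations, with smoothing vector $(\gamma_k/n)^{1/3}Z_{\hat H}$.

**Theorem 7.** *Suppose that (A1)–(A2) hold. Then*

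$$\operatorname{MISE}\hat F_{\rm PI}=n^{-1}V-n^{-4/3}\gamma_{k(d)}^{4/3}G^*+o(n^{-4/3}).$$

*In particular, $\hat F_{\rm PI}$ attains the bound in every problem with $d\le9$.*

## 4. Numerical results

Table 1 is computed from Eq. (3). The margins of $K_d^\circ$ for $d=3,5,7,9$ are the uniform, Epanechnikov, biweight and triweight kernels.

**Table 1.** Best worst-case efficiencies, to three decimal places.

| $d$ | 2, 3 | 4 | 5 | 7 | 9 | 10 | $\to\infty$ |
|---|---|---|---|---|---|---|---|
| Fixed kernel, $\gamma_d^{4/3}$ | 1 | 0.998 | 0.995 | 0.989 | 0.986 | 0.984 | 0.970 |
| Adapted kernel, $e_d$ | 1 | 1 | 1 | 1 | 1 | in $[0.997,1)$ | 0.970 |

As in density estimation, the differences between good kernels are small. The normal kernel, with its optimal unconstrained matrix, loses about 3% of the bound. A diagonal matrix can lose far more. The ratio in Theorem 4 exceeds 1.65 for $\rho=0.9$, and 3.4 for $\rho=0.99$.

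## 5. Discussion

The uniform kernel has an exact multivariate counterpart up to dimension three. It has one depending on $F$ up to dimension nine, and in general none thereafter. The results concern the $n^{-4/3}$ term for non-negative kernels, and do not restrict what signed, higher order kernels can achieve. They apply to the survival function estimator inside a multivariate ROC curve, but we have not analysed the error of the curve itself.

The worst cases in Theorems 5(i) and 6(iii) use weights concentrated near finitely many points, whereas the two thresholds need only normal data on a cube. Two questions remain open: the exact value of $e_d$ for $d\ge10$, and whether non-symmetric roots of $H$ allow a single kernel to attain the bound for some $4\le d\le9$.

## Appendix

### A.1. Proofs for Section 2

**Proof of Theorem 1.** Write $Z=Z_n$ and $H=\operatorname{Var}Z$, and let $Z\vee Z'$ be the coordinatewise maximum. For $X\sim F$, Fubini's theorem gives

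$$\mathbb E\mathcal K_Z(x-X)=\mathbb EF(x-Z),\qquad \mathbb E\mathcal K_Z(x-X)^2=\mathbb EF(x-Z\vee Z').$$

Since $\mathbb EZ=0$, Taylor's theorem shows that the bias is $\frac12\operatorname{tr}(H\,\mathsf D^2F(x))+\tau_n^2r_n(x)$. For each $\epsilon>0$,

$$|r_n(x)|\le C\sup_{\|z\|\le\epsilon}\|\mathsf D^2F(x+z)-\mathsf D^2F(x)\|+C\tau_n^{-2}\mathbb E[\|Z\|^2;\|Z\|>\epsilon].\tag{A.1}$$

So $r_n\to0$ pointwise and boundedly, and the integrated squared bias is $\frac14Q(H)+o(\tau_n^4)$.

Next, $\mathbb E\max(Z_j,Z_j')=\frac12\mathbb E|Z_j-Z_j'|=3^{-1/2}\gamma(Z_j)H_{jj}^{1/2}$. Uniformly in $x$, it follows that

$$n\operatorname{Var}\hat F(x;Z)=F(x)\{1-F(x)\}-3^{-1/2}\sum_j\partial_jF(x)\gamma(Z_j)H_{jj}^{1/2}+O(\tau_n^2).$$

Integration gives the expansion.

For the second statement, let $t_n=n^{1/3}\tau_n$. By (A2), $G(n^{1/3}Z_n)\le Ct_n-ct_n^4$ for some $c>0$, while $n^{4/3}$ times the remainder is $o(t_n+t_n^4)$. Along subsequences with $t_n\to\infty$, the normalised improvement thus tends to $-\infty$. Along bounded subsequences it is at most $\sup_{\mathcal C}G+o(1)$. Conversely, $Z_n=n^{-1/3}Z$ gives the limit $G(Z)$. □

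We record two identities. Let $q$ be the quantile function of a standardised variable $U$. Then $\mathbb E|U-U'|=2\int_0^1q(t)(2t-1)\,dt$, and so

$$\int_0^1\{q(t)-\sqrt3(2t-1)\}^2dt=2\{1-\gamma(U)\}.\tag{A.2}$$

This proves the classical inequality for $\gamma$.

For $Z$ with variance $H\ne0$, let $\bar\gamma(Z)$ be the average of the $\gamma(Z_j)$ with weights proportional to $b_jH_{jj}^{1/2}$. Since $G(tZ)=t\bar\gamma(Z)A(H)-t^4Q(H)/4$,

$$\max_{t>0}G(tZ)=\tfrac34\{\bar\gamma(Z)A(H)\}^{4/3}Q(H)^{-1/3}=\bar\gamma(Z)^{4/3}\max_{t>0}G_0(t^2H)\le\bar\gamma(Z)^{4/3}G^*.\tag{A.3}$$

When $H=H^*$, equality holds, $A(H^*)=Q(H^*)$, and the maximiser is $t=\bar\gamma(Z)^{1/3}$.

**Proof of Theorem 2.** (i) On $\mathcal F$, the function $G_0$ is continuous and strictly concave, and it tends to $-\infty$ as $\|H\|\to\infty$. So it has a unique maximiser. If $H^*_{jj}=0$, adding $\epsilon$ to this element would increase $A$ by order $\epsilon^{1/2}$ and change $Q$ by $O(\epsilon)$, which is a contradiction.

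(ii) The description of the maximisers follows from $G(Z)\le G_0(\operatorname{Var}Z)\le G^*$ and Eq. (A.2). Let $R^*$ be the correlation matrix of $H^*$. If $R^*\in\mathcal S_d$, take a vector with centred uniform margins and correlation $R^*$. Rescaling its coordinates and multiplying it by a random sign gives a maximiser.

Conversely, suppose that $G(Z^{(m)})\to G^*$. Then $\operatorname{Var}Z^{(m)}\to H^*$ and $\gamma(Z_j^{(m)})\to1$ for each $j$. Write the standardised $j$th coordinate as $q_{mj}(T_{mj})$, where $T_{mj}$ is its randomised probability integral transform. By Eq. (A.2), it differs from $\sqrt3(2T_{mj}-1)$ by $o(1)$ in $L^2$. The correlation matrix of $(T_{m1},\dots,T_{md})$ therefore tends to $R^*$. As $\mathcal S_d$ is closed, $R^*\in\mathcal S_d$.

(iii) Here $\bar\gamma(H^{1/2}\xi)=\gamma(\xi_1)$ for all $H\neq0$, so Eq. (A.3) applies. □

**Proof of Theorem 3.** Let $f_j$ and $f_{jk}$ be the marginal densities, $\sigma_j^2=\Sigma_{jj}$, $u_j=x_j\partial_jF$, and $v_{jk}=\partial_j\partial_kF$ for $j\ne k$. In this proof $Y\sim F$. We have

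$$\partial_jF=f_j(x_j)\,\mathbb P(Y_l\le x_l,\ l\ne j\mid Y_j=x_j),$$

and likewise $v_{jk}$ is $f_{jk}$ times a conditional probability. Differentiating the display gives $\sigma_j^2\partial_j^2F=-u_j-\sum_{k\ne j}\Sigma_{jk}v_{jk}$. Hence

$$\operatorname{tr}(H\,\mathsf D^2F)=-\sum_ja_ju_j+\sum_{j<k}c_{jk}v_{jk},\qquad a_j=\frac{H_{jj}}{\sigma_j^2},\quad c_{jk}=2H_{jk}-\Sigma_{jk}(a_j+a_k).\tag{A.4}$$

Let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2([-L,L]^d)$. The bounds $|u_j|\le|x_j|f_j$ and $0\le v_{jk}\le f_{jk}$ show that an inner product involving $s$ distinct indices is $O(L^{d-s})$.

To find the leading terms, substitute $x_l=Ly_l$ in the coordinates whose indices are not involved. The event $\{Y_l\le Ly_l\}$ has conditional probability tending to $1\{y_l>0\}$. Dominated convergence then gives

$$L^{1-d}b_j\to1,\qquad L^{1-d}\langle u_j,u_j\rangle\to\int x^2f_j^2=\frac{\sigma_j}{4\sqrt\pi},\qquad L^{2-d}\langle v_{jk},v_{jk}\rangle\to\int f_{jk}^2>0,$$

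$$L^{2-d}\langle u_j,v_{jk}\rangle\to\iint x_jf_j(x_j)\,\mathbb P(Y_k\le x_k\mid Y_j=x_j)f_{jk}(x_j,x_k)\,dx_k\,dx_j=\tfrac12\int xf_j^2=0.$$

Now maximise $G_0$ over all symmetric matrices with non-negative diagonal. For fixed $a$, the optimal $c$ solves a least squares problem. Its Gram matrix is $L^{d-2}$ times a matrix with a positive definite limit, and its cross products are $o(L^{d-2})$. Thus $c=M_La$ with $M_L\to0$.

After this substitution, $L^{1-d}G_0$ is a combination of the $a_j^{1/2}$ and a quadratic form in $a$. Its coefficients converge to those of

$$\sum_j\sigma_j\{(a_j/3)^{1/2}-a_j^2/(16\sqrt\pi)\}.$$

The maximiser therefore tends to $a_j=(16\pi/3)^{1/3}$ for all $j$, and $c\to0$. By Eq. (A.4), $H\to(16\pi/3)^{1/3}\Sigma$. This matrix is positive definite, so the maximiser equals $H^*$ for large $L$. □

**Proof of Theorem 4.** We use Eq. (A.4), where now $v_{12}$ is the density $f$. With $z=(x_2-\rho x_1)/(1-\rho^2)^{1/2}$,

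$$u_1=x_1\phi(x_1)\Phi(z),\qquad f=\phi(x_1)\phi(z)(1-\rho^2)^{-1/2}.$$

It follows that

$$\int u_jf^2=0,\qquad\int u_j^2f=\frac1{18\sqrt3\,\pi},\qquad\int f^3=\frac1{12\pi^2(1-\rho^2)}.$$

By symmetry and strict concavity, the optimum in either class has $a_1=a_2=a$. Then $Q=a^2\kappa+c_{12}^2\int f^3$, where $\kappa=\int(u_1+u_2)^2f\le2/(9\sqrt3\,\pi)$.

The unconstrained optimum has $c_{12}=0$, so it is proportional to $\Sigma$. A diagonal matrix has $c_{12}=-2\rho a$. By Eq. (A.3), the ratio of the gains is $(1+4\rho^2\kappa^{-1}\int f^3)^{1/3}$, and the bound follows. □

### A.2. Proofs for Section 3

We need two lemmas. The first constructs problems which force the variance of a good smoothing vector into a prescribed direction.

**Lemma 1.** *Let $H_0\in\mathcal F$ have positive diagonal, and let $\mathcal C$ be $\mathcal A$ or the class of a kernel. Then*

$$\inf_{(F,w)}\operatorname{eff}(\mathcal C)\le\limsup_{Z\in\mathcal C,\ \operatorname{Var}Z\to H_0}\Big\{d^{-1}\sum_j\gamma(Z_j)\Big\}^{4/3}.$$

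**Proof.** For $r\in(0,\infty)^d$ and $s\in\mathbb R^d$, let $B(r,s)$ have off-diagonal elements $r_jr_k$ and diagonal $s$. Call $(r,s)$ admissible if $\operatorname{tr}(H_0B(r,s))=0$. Every $r$ is part of an admissible pair.

The admissible matrices span the orthogonal complement of $H_0$ among symmetric matrices. To see this, let $M$ be orthogonal to all of them. Varying $s$ shows that the diagonal of $M$ is a multiple of that of $H_0$. Subtracting this multiple of $H_0$ leaves a matrix $M_1$ with zero diagonal and $r^TM_1r=0$ for all positive $r$. Thus $M_1=0$.

Choose admissible pairs $(r^{(i)},s^{(i)})$, $i=1,\dots,N$, whose matrices $B_i$ span this complement. By appending one further pair, we may assume that $\sum_ir_j^{(i)}=\lambda(H_0)_{jj}^{-1/2}$ for all $j$ and some $\lambda>0$.

Take smooth univariate distribution functions $F_j$, whose densities $f_j$ are positive and bounded with bounded derivatives, such that

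$$F_j(i)=\frac i{N+1},\qquad f_j(i)=r_j^{(i)}F_j(i),\qquad f_j'(i)=s_j^{(i)}F_j(i),\qquad i=1,\dots,N.$$

Let $F(x)=\prod_jF_j(x_j)$ and $x^{(i)}=(i,\dots,i)$. At $x^{(i)}$, the gradient of $F$ is $F(x^{(i)})r^{(i)}$ and its Hessian is $F(x^{(i)})B_i$.

Let $w_m$ be the sum over $i$ of the $N(x^{(i)},m^{-1}I_d)$ density divided by $F(x^{(i)})$. Each $(F,w_m)$ is a problem. As $m\to\infty$, its coefficients satisfy

$$b_j\to\lambda(H_0)_{jj}^{-1/2},\qquad Q(H)\to Q_\infty(H)=\sum_iF(x^{(i)})\operatorname{tr}^2(HB_i).$$

The form $Q_\infty$ vanishes exactly on the multiples of $H_0$. In particular, $G^*\ge\frac34A(H_0)^{4/3}Q(H_0)^{-1/3}\to\infty$.

In the $m$th problem, choose $Z^{(m)}\in\mathcal C$ with $\operatorname{tr}\operatorname{Var}Z^{(m)}=\operatorname{tr}H_0$ and

$$\max_tG(tZ^{(m)})/G^*\ge\operatorname{eff}(\mathcal C)-1/m.$$

Along a subsequence, $\operatorname{Var}Z^{(m)}\to H$. If $H\ne H_0$, then $Q_\infty(H)>0$. By Eq. (A.3) the gains remain bounded, so the efficiencies tend to zero. If $H=H_0$, then the weights in $\bar\gamma(Z^{(m)})$ tend to $1/d$, and Eq. (A.3) gives the result. □

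The second lemma is known in the theory of interaction energies, see Frank and Matzke (2025). We include a short proof.

**Lemma 2.** *Let $k\ge3$, let $\theta$ be uniform on the unit sphere of $\mathbb R^k$, and let $\eta$ be a random $k$-vector with $\mathbb E\|\eta\|^2=1$. Then $\mathbb E\|\eta-\eta'\|\le\mathbb E\|\theta-\theta'\|$, with equality only if $\eta$ is distributed as $\theta$.*

**Proof.** Fix a unit vector $e$, and let $p(r)=\mathbb E\|r\theta-e\|$. By rotation invariance, $p(r)=\mathbb E\|x-\theta\|$ whenever $\|x\|=r$.

The Laplacian of $\|y-e\|$ is $(k-1)\|y-e\|^{-1}$. By the divergence theorem, $p'(r)/r$ is $(k-1)/k$ times the mean of $\|y-e\|^{-1}$ over the ball $\|y\|\le r$. This function of $y$ is superharmonic for $k\ge3$, so its mean is non-increasing in $r$. Hence $s\mapsto p(s^{1/2})$ is concave.

For independent $\eta$ and $\theta$, Jensen's inequality gives $\mathbb E\|\eta-\theta\|\le p(1)=\mathbb E\|\theta-\theta'\|$. The energy distance inequality (Székely and Rizzo, 2013) states that

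$$\mathbb E\|\eta-\eta'\|+\mathbb E\|\theta-\theta'\|\le2\mathbb E\|\eta-\theta\|,$$

with equality only for equal distributions. The result follows. □

Let $c_k=\mathbb E|\theta_1|=\Gamma(k/2)/[\sqrt\pi\,\Gamma\{(k+1)/2\}]$. The average of $|u^Tv|$ over unit vectors $u$ is $c_k\|v\|$, so

$$\gamma_k=\tfrac12(3k)^{1/2}c_k\,\mathbb E\|\theta-\theta'\|.\tag{A.5}$$

The variable $\|\theta-\theta'\|^2/4$ has a beta distribution with both parameters $(k-1)/2$, which yields Eq. (3). As $k\to\infty$, we have $k^{1/2}c_k\to(2/\pi)^{1/2}$ and $\mathbb E\|\theta-\theta'\|\to\sqrt2$. Thus $\gamma_k\to(3/\pi)^{1/2}$.

**Proof of Theorem 5.** (i) Each coordinate of $H^{*1/2}\xi$ is a positive multiple of a projection $u^T\xi$. By Eq. (A.3), $\operatorname{eff}(K)\ge\min_u\gamma(u^T\xi)^{4/3}$ in every problem.

Conversely, let $u$ be a unit vector with no zero coordinate, and put $H_0=uu^T$. If $H\to H_0$, then $H^{1/2}\to uu^T$, so the $j$th coordinate of $H^{1/2}\xi$ tends to $u_j\,u^T\xi$ in $L^2$. Lemma 1 bounds the worst-case efficiency by $\gamma(u^T\xi)^{4/3}$. Such $u$ are dense in the sphere and $\gamma(u^T\xi)$ is continuous, which proves the stated identity.

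For $d\ge3$, the minimum of $\gamma(u^T\xi)$ is at most its average over the sphere, which is $\frac12\sqrt3\,c_d\,\mathbb E\|\xi-\xi'\|$. Apply Lemma 2 to $d^{-1/2}\xi$ and use Eq. (A.5). The average is at most $\gamma_d$, with equality only for $K_d^\circ$. For this kernel all projections have $\gamma=\gamma_d$.

For $d=2$, the minimum is 1 exactly when all projections are uniform on $[-\sqrt3,\sqrt3]$. By the Cramér–Wold theorem, this means that $K=K_2^\circ$.

(ii) Sufficiency follows from (i). Suppose that $\operatorname{eff}(K)=1$ in all the problems of Theorem 3. The supremum of $G(H^{1/2}\xi)$ over $\mathcal F$ is attained. By Theorem 2(ii), it is attained at $H^*$, and the first coordinate of $H^{*1/2}\xi$ has $\gamma=1$.

Letting $L\to\infty$, Theorem 3 shows that $\gamma(v^T\xi)=1$, where $v$ is the first column of $\Sigma^{1/2}$. Every $v$ with $v_1>0$ is the first column of some positive definite matrix. By symmetry and continuity, $\min_u\gamma(u^T\xi)=1$. Part (i) now gives $d\le3$ and $K=K_d^\circ$. □

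**Proof of Theorem 6.** (i) Apply Eq. (A.3) to $Z_{H^*}$.

(ii) Wang and Zhang (2026) proved that, for each $d\ge10$, some correlation matrix lies outside $\mathcal S_d$. For completeness we give a fourth moment argument of the same kind. It uses ten of the eleven vectors in a quartic identity of Reznick (1992).

Let $U$ be the $10\times4$ matrix whose rows $u_j^T$ are the four vectors $3^{-1/2}(0,1,\pm1,\pm1)$ and the six vectors $3^{-1/2}(1,\pm\sqrt2\,e_i^T)$. Here $e_1,e_2,e_3$ is the standard basis of $\mathbb R^3$. For $\eta=(t,y)\in\mathbb R\times\mathbb R^3$, expansion gives

$$\sum_{j=1}^{10}(u_j^T\eta)^4=\tfrac23(t^4+4t^2\|y\|^2+2\|y\|^4)\ge\tfrac23(t^2+\sqrt2\,\|y\|^2)^2.$$

A centred vector with variance $UU^T$ has the form $U\eta$ with $\operatorname{Var}\eta=I_4$. If its margins were uniform, each would have fourth moment $9/5$. Jensen's inequality would then give $18\ge\frac23(1+3\sqrt2)^2$, whereas the right side exceeds $18.3$. So $UU^T\notin\mathcal S_{10}$. Appending an identity block covers $d>10$.

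Since $\mathcal S_d$ is closed, its complement contains a positive definite correlation matrix $\Sigma$. By Theorem 3, the correlation matrix of $H^*$ for $N(0,\Sigma)$ lies outside $\mathcal S_d$ when $L$ is large. Theorem 2(ii) gives $\operatorname{eff}(\mathcal A)<1$.

(iii) The normal kernel shows that $e_d\ge(3/\pi)^{2/3}$. For the upper bound, fix any $k\ge3$ and $\epsilon>0$. Let $u_1,u_2,\dots$ be equidistributed on the unit sphere of $\mathbb R^k$. By equicontinuity, for all large $d$,

$$d^{-1}\sum_{j\le d}|u_j^Tv|\le(1+\epsilon)c_k\|v\|\qquad\text{for all }v\in\mathbb R^k.$$

For large $d$, the matrix $U$ with rows $u_1^T,\dots,u_d^T$ also has rank $k$.

Let $H_0=UU^T$, and suppose that $\operatorname{Var}Z\to H_0$. Then $\eta=(U^TU)^{-1}U^TZ$ satisfies $\operatorname{Var}\eta\to I_k$ and $\mathbb E\|Z-U\eta\|^2\to0$. By Lemma 2 and Eq. (A.5),

$$d^{-1}\sum_j\gamma(Z_j)\le\tfrac12\sqrt3(1+\epsilon)c_k\,\mathbb E\|\eta-\eta'\|+o(1)\le(1+\epsilon)\gamma_k+o(1).$$

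Lemma 1 yields $\limsup_de_d\le\{(1+\epsilon)\gamma_k\}^{4/3}$. It remains to let $\epsilon\to0$ and $k\to\infty$. □

**Proof of Theorem 7.** The pilot $\tilde F$ is a real analytic distribution function satisfying (A1). Hence $(\tilde F,w)$ is a problem, and $\hat H$ is well defined. The decompositions used in Eq. (4) form a compact set which maps continuously onto the correlation matrices. One of them can therefore be selected measurably.

The first and second derivatives of $\tilde F$ are averages of $m$ independent terms, each bounded by $Cm^{1/4}$. Their variances are thus $O(m^{-1/2})$, uniformly in $x$. Their expectations are normal convolutions of the derivatives of $F$, and converge to those derivatives in $L^2(w)$.

The coefficients $(b,Q)$ are continuous functions of these derivatives in $L^2(w)$, and the unique maximiser of $G_0$ is continuous in $(b,Q)$. By Markov's inequality,

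$$\mathbb P(\|\hat H-H^*\|>\delta)=O(m^{-1/2})\qquad\text{for each }\delta>0.$$

The truncation ensures that $\|\hat H\|=O(\log n)$, so $\mathbb E\|\hat H-H^*\|^2\to0$.

Now condition on the pilot sample. The smoothing vector is bounded by a deterministic $\epsilon_n=O\{n^{-1/3}(\log n)^{1/2}\}$. Taking $\epsilon=\epsilon_n$ in Eq. (A.1) shows that the remainder in Theorem 1 is uniform over pilot samples. The conditional MISE is therefore

$$\frac V{n-m}-\gamma_k^{4/3}\Big\{\frac{n^{-1/3}A(\hat H)}{n-m}-\frac{n^{-4/3}Q(\hat H)}4\Big\}+o(n^{-4/3})(1+\|\hat H\|^2),$$

where $A$ and $Q$ are those of $(F,w)$, and the $o(\cdot)$ term is bounded deterministically.

Finally, $V/(n-m)=V/n+O(n^{-3/2})$. The $L^2$ convergence of $\hat H$ gives $\mathbb EA(\hat H)\to A(H^*)$ and $\mathbb EQ(\hat H)\to Q(H^*)$. Taking expectations completes the proof. □

## References

Azzalini, A. (1981). A note on the estimation of a distribution function and quantiles by a kernel method. *Biometrika*, 68, 326–328.

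Coblenz, M., Grothe, O., Herrmann, K., & Hofert, M. (2022). Smooth bootstrapping of copula functionals. *Electronic Journal of Statistics*, 16. arXiv:2110.03397.

Devroye, L., & Letac, G. (2015). Copulas with prescribed correlation matrix. In *In Memoriam Marc Yor: Séminaire de Probabilités XLVII* (pp. 585–601). Springer.

Duong, T. (2016). Non-parametric smoothed estimation of multivariate cumulative distribution and survival functions, and receiver operating characteristic curves. *Journal of the Korean Statistical Society*, 45, 33–50.

Frank, R. L., & Matzke, R. W. (2025). Minimizers for an aggregation model with attractive–repulsive interaction. *Archive for Rational Mechanics and Analysis*, 249.

Grone, R., Pierce, S., & Watkins, W. (1990). Extremal correlation matrices. *Linear Algebra and its Applications*, 134, 63–70.

Jin, Z., & Shao, Y. (1999). On kernel estimation of a multivariate distribution function. *Statistics & Probability Letters*, 41, 163–168.

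Jones, M. C. (1990). The performance of kernel density functions in kernel distribution function estimation. *Statistics & Probability Letters*, 9, 129–132.

Liu, R., & Yang, L. (2008). Kernel estimation of multivariate cumulative distribution function. *Journal of Nonparametric Statistics*, 20, 661–677.

Perlman, M. D., & Wellner, J. A. (2011). Squaring the circle and cubing the sphere: circular and spherical copulas. *Symmetry*, 3, 574–599.

Reznick, B. (1992). Sums of even powers of real linear forms. *Memoirs of the American Mathematical Society*, 96(463).

Swanepoel, J. W. H. (1988). Mean integrated squared error properties and optimal kernels when estimating a distribution function. *Communications in Statistics: Theory and Methods*, 17, 3785–3799.

Székely, G. J., & Rizzo, M. L. (2013). Energy statistics: a class of statistics based on distances. *Journal of Statistical Planning and Inference*, 143, 1249–1272.

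Wang, B., Wang, R., & Wang, Y. (2019). Compatible matrices of Spearman's rank correlation. *Statistics & Probability Letters*, 151, 67–72.

Wang, R., & Zhang, Z. (2026). The exact dimensional threshold for Spearman rank-correlation compatibility. arXiv:2609.16278.

Ycart, B. (1985). Extreme points in convex sets of symmetric matrices. *Proceedings of the American Mathematical Society*, 95, 607–612.
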